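# On the Accuracy of Moment Bounds over Tail Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close an optimization-based bound on a small tail probability $p$ comes to the truth when it uses $m$ moments, each known within a relative tolerance $\delta$, together with monotonicity of order $D$. We give two results for smooth tails of Weibull type with any shape parameter $\beta>0$. First, we find the exact limits of the ratios of the best upper and lower bounds to $p$. The number and the precision of the moments enter through a single frequency, and the limits are the extreme values of a periodized gamma density. Second, we evaluate this frequency by solving an obstacle problem. It is an incomplete beta integral when the moments are precise, and a ratio of Legendre functions when all moments are known approximately. In particular, the full moment sequence of the tail $\exp(-x^\beta)$, $\beta<1/2$, determines that tail asymptotically up to the sharp factors $\theta/(e^\theta-1)$ and $\theta/(1-e^{-\theta})$, where $\theta=2\pi\cot\pi\beta$.

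## 1. Introduction

This paper studies the ratios

$$\frac{\sup_{F\in\mathcal U}P_F(X\ge q)}{P_{F_0}(X\ge q)}\qquad\text{and}\qquad\frac{\inf_{F\in\mathcal U}P_F(X\ge q)}{P_{F_0}(X\ge q)},\tag{1}$$

where $F_0$ is the true distribution of $X$, $q$ is a high level, and $\mathcal U$ is an ambiguity set of the kind proposed by Mottet and Lam (2017). Such a set combines intervals for the moments of the tail, intervals for derivatives at a threshold, and monotonicity of order $D$.

Mottet and Lam show how to compute such bounds. Their experiments compare many choices of moments and of $D$. They find that the bound loosens as $q$ rises and that the gains from $D$ diminish. This suggests a question: how many moments, known to how many digits, and what order of monotonicity keep (1) near one? The answer is not evident even when every moment is known exactly, since the moments need not determine the distribution.

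We make two contributions, for smooth tails with $-\log P_{F_0}(X\ge x)$ regularly varying of index $\beta>0$. Write $p=P_{F_0}(X\ge q)$, and suppose that about $\kappa\log(1/p)$ moments are known within relative tolerance about $p^\gamma$, where $\kappa,\gamma\in[0,\infty]$. First, we determine the limits of both ratios for every $\beta$, $\kappa$, $\gamma$ and $D$. They depend on $(\beta,\kappa,\gamma)$ through one number $\omega$, the highest frequency of local oscillation that the moments can detect. If $\omega=0$, the limits are $\infty$ and $0$. If $0<\omega<\infty$, their distance from one is asymptotic to $2(1+\omega^2)^{-(D+1)/2}$ for large $D$. Second, we compute $\omega$ in closed form when either the number or the precision of the moments is the sole limitation. For exponential-type tails the two answers are $\sqrt{(2\kappa-1)_+}$ and $\sqrt{2\gamma}$.

We end this introduction with the related literature. Sharp bounds from a fixed list of moments begin with the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden 1966). They can be computed by semidefinite programming, with or without shape constraints (Bertsimas and Popescu 2005, Popescu 2005, Van Parys et al. 2019), and sometimes explicitly (Li et al. 2026). Lindsay and Basak (2000) bound the absolute gap between distributions that share finitely many moments. Their bound decays polynomially and does not control (1). Bai et al. (2023) obtain limiting relative errors for the convex-tail formulation of Lam and Mottet (2017), with a fixed set of constraints.

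Closest to our results is the case of $D=0$, exact moments and finite $\kappa$. For the weights treated by Kriecherbauer and McLaughlin (1999) and Levin and Lubinsky (2009), it can be approached by combining their asymptotics for orthogonal polynomials with the Chebyshev–Markov–Stieltjes inequalities. We know of no earlier determination of the limits under shape constraints, interval constraints, or a full indeterminate moment sequence. Our constants for $D=0$ are those of the Tauberian theorem of Graham and Vaaler (1981). For general $D$ we adapt the zero-counting proof of Bohr's inequality due to Hörmander (1954). We also use logarithmic potentials with external fields and their discretization (Saff and Totik 1997, Totik 1994). Oscillating perturbations with vanishing moments go back to Stieltjes (1894).

Section 2 sets up the problem and previews the results through examples. Section 3 states the theorems, Section 4 gives numerical values, and Section 5 concludes. The technical proofs are in the Appendix.

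## 2. Motivation of the Formulation and Its Asymptotic Regime

We translate the threshold to $0$. Write $\mathbb R^+=[0,\infty)$, $\bar F(x)=P_F(X\ge x)$ and $x_+^0=I(x\ge0)$. We use the three types of constraints of Mottet and Lam (2017), centered at the truth.

*Moments:* Given $m\in\mathbb N\cup\{\infty\}$ and $\delta\in[0,1]$, the tail moments of orders $0$ through $m$ are known within relative error $\delta$.

*Monotonicity:* We require $F\in\mathcal P^D[0,\infty)$. This is no restriction for $D=0$. For $D\ge1$, it means that $F$ has no atom at $0$ and that, on $\mathbb R^+$, it is $D-1$ times continuously differentiable with a finite monotone right derivative $F_+^{(D)}$. Thus $D=1$ gives a non-increasing density and $D=2$ a convex one.

*Information at the threshold:* The derivatives $F_+^{(j)}(0)$ are known within relative error $\delta$ for $j$ in a possibly empty set $\mathcal J\subset\{1,\dots,D\}$.

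*Optimization formulation:* Fix an integer $k\ge0$. Let $\overline Z$ and $\underline Z$ be the optimal values of

$$\begin{array}{lll}\sup_F\ \text{or}\ \inf_F&E_F[(X-q)_+^k]\\ \text{subject to}&|E_F[X_+^j]-E_{F_0}[X_+^j]|\le\delta E_{F_0}[X_+^j]&\text{for all integers }0\le j\le m\\ &|F_+^{(j)}(0)-F_{0,+}^{(j)}(0)|\le\delta|F_{0,+}^{(j)}(0)|&\text{for all }j\in\mathcal J\\ &F\in\mathcal P^D[0,\infty),\end{array}\tag{2}$$

and let $Z_0=E_{F_0}[(X-q)_+^k]$. The choice $k=0$ gives tail probabilities and $k=1$ gives expected excess losses.

**Assumption 1.** $F_0\in\mathcal P^D[0,\infty)$. On some interval $[u_0,\infty)$ we have $(-1)^DF_0^{(D+1)}=e^{-V}$, where $V\in C^2$, $V'>0$, and $uV''(u)/V'(u)\to\beta-1$ as $u\to\infty$ for some $\beta>0$.

Suppose that, before translation, the tail or the density is proportional to $x^c\exp(-\lambda x^\beta)$. Then Assumption 1 holds for any given $D$ once the threshold is high enough. This covers Weibull, gamma and normal distributions, and the test distribution $\bar F_0(x)=x^{-1}e^{-x}$ of Mottet and Lam.

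**Assumption 2.** The level $q$ tends to infinity along a sequence. With $p=\bar F_0(q)$, the parameters $m$ and $\delta$ satisfy

$$\frac m{\log(1/p)}\to\kappa\in[0,\infty],\qquad\frac{\log(1/\delta)}{\log(1/p)}\to\gamma\in[0,\infty].$$

The following examples, all with $k=0$, are consequences of Section 3.

**Example 1 (Precise moments).** Let $\beta=1$ and $\delta\le3^{-m}$. If $\kappa\le1/2$, the ratios (1) tend to $\infty$ and $0$ for every $D$. If $1/2<\kappa<\infty$, they have finite positive limits, approximately $1\pm2(2\kappa)^{-(D+1)/2}$ for large $D$. To this order, doubling $D+1$ is worth as much as squaring $2\kappa$.

**Example 2 (Moments at sampling accuracy).** Let $\beta=1$, $p=1/n$, $\delta=n^{-1/2}$ and $m=\infty$. This is an optimistic idealization of estimating moments from $n$ observations. The upper bound exceeds the truth by the limiting factors $6.29$, $2.34$ and $1.76$ for $D=0,1,2$. With a fixed $\delta>0$, the factor diverges.

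**Example 3 (An indeterminate moment problem).** Let $\bar F_0(x)=\exp(-x^{1/3})$ on $\mathbb R^+$. Among distributions on $\mathbb R^+$ with exactly the same moments of all orders, the infimum and supremum of $\bar F(q)/\bar F_0(q)$ tend to approximately $0.099$ and $3.73$.

## 3. Results on the Accuracy of the Bounds

Section 3.1 expresses the limits through a frequency $\omega$, and Section 3.2 evaluates it.

### 3.1 Reduction to a Single Frequency

Let $g_d(t)=t_+^de^{-t}/d!$. For $0<\omega<\infty$ and $\theta=2\pi/\omega$, define

$$\Phi_d^+(\omega)=\sup_{x\in\mathbb R}\ \theta\sum_{j\in\mathbb Z}g_d(x+j\theta),\qquad\Phi_d^-(\omega)=\inf_{x\in\mathbb R}\ \theta\sum_{j\in\mathbb Z}g_d(x+j\theta).\tag{3}$$

These functions are continuous, and extend continuously by $\Phi_d^+(0)=\infty$, $\Phi_d^-(0)=0$ and $\Phi_d^\pm(\infty)=1$. Summing the series gives

$$\Phi_0^+=\frac\theta{1-e^{-\theta}},\qquad\Phi_0^-=\frac\theta{e^\theta-1},\qquad\Phi_1^+=\Phi_0^+e^{\Phi_0^--1},\qquad\Phi_1^-=\Phi_0^+\Phi_0^-.$$

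Let $\kappa,\gamma\in(0,\infty]$, not both infinite. Denote by $\mathcal S(\kappa,\gamma)$ the set of subharmonic functions $v$ on $\mathbb C$ with

$$v(x)\le x^\beta\ \text{ on }\mathbb R^+,\qquad v(z)\le|z|^\beta+\gamma\ \text{ on }\mathbb C,\qquad v(z)\le\kappa\log|z|+O(1)\ \text{ as }z\to\infty,\tag{4}$$

where a condition with an infinite parameter is void. Here $v$ stands for the normalized logarithm of a dual polynomial. The three conditions limit its expectation, its sensitivity to errors in the moments, and its degree. By Lemma 1 in the Appendix, $\mathcal S(\kappa,\gamma)$ has a largest element $U$. Set

$$\omega(\kappa,\gamma)=\limsup_{y\downarrow0}\frac{(U(1+iy)-1)_+}{\beta y}.\tag{5}$$

For the remaining parameters, set $\omega(\kappa,\gamma)=0$ if $\min(\kappa,\gamma)=0$, and

$$\omega(\infty,\infty)=\begin{cases}\tan\pi\beta&\text{if }\beta<1/2,\\ \infty&\text{if }\beta\ge1/2.\end{cases}$$

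**Theorem 1 (Limiting Accuracy).** *Fix $D$, $k$ and $\mathcal J$. Under Assumptions 1 and 2,*

$$\frac{\overline Z}{Z_0}\to\Phi_{D+k}^+\big(\omega(\kappa,\gamma)\big),\qquad\frac{\underline Z}{Z_0}\to\Phi_{D+k}^-\big(\omega(\kappa,\gamma)\big).$$

The proof, in Appendix A, magnifies a neighborhood of $q$ until the true tail looks like $e^{-t}$. In the limit, a feasible distribution can modulate this profile only at frequencies $\omega$ and above. Conversely, periodic modulations of any higher frequency can be realized. The extreme modulations are lattices of spacing $\theta$, which explains (3). The set $\mathcal J$ has no effect on the limits.

**Corollary 1 (Value of Monotonicity).** *For fixed $0<\omega<\infty$,*

$$|\Phi_d^\pm(\omega)-1|\sim2(1+\omega^2)^{-(d+1)/2}\qquad\text{as }d\to\infty.$$

*For fixed $d$, we have $\Phi_d^+(\omega)\sim(2\pi/\omega)\,d^de^{-d}/d!$ as $\omega\to0$.*

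*Proof of Corollary 1:* For $d\ge1$, the periodic function in (3) has Fourier series $\sum_n(1+in\omega)^{-d-1}e^{in\omega x}$. As $d\to\infty$, the terms with $|n|\ge2$ are negligible against those with $|n|=1$. As $\theta\to\infty$, the supremum of $\sum_jg_d(x+j\theta)$ tends to $\max g_d=d^de^{-d}/d!$. ∎

Monotonicity therefore reduces the error geometrically once the moments are informative. When they are barely informative, it gains only a factor of about $\sqrt{2\pi D}$. This agrees qualitatively with the diminishing returns reported by Mottet and Lam.

**Corollary 2 (Tails with Identical Moments).** *Under Assumption 1, let $\mathcal U$ consist of all $F\in\mathcal P^D[0,\infty)$ with $E_F[X_+^j]=E_{F_0}[X_+^j]$ for every $j\in\mathbb N$. As $q\to\infty$, the ratios (1) tend to $\Phi_D^\pm(\tan\pi\beta)$ if $\beta<1/2$, and to $1$ if $\beta\ge1/2$.*

*Proof of Corollary 2:* Take $m=\infty$, $\delta=0$, $k=0$ and $\mathcal J=\emptyset$ in Theorem 1. ∎

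The second case is not merely a statement of uniqueness. The density proportional to $\exp(-\sqrt x/\log^2(e+x))$ on $\mathbb R^+$ is indeterminate by Krein's criterion (see Lin 2017). It has $\beta=1/2$, so all distributions on $\mathbb R^+$ with its moments have asymptotically equal tails.

### 3.2 Evaluation of the Frequency

Let $B=\Gamma(\beta)\Gamma(1/2)/\Gamma(\beta+1/2)$. Let $P_{\beta-1}$ and $Q_{\beta-1}$ be the Legendre functions on $(1,\infty)$. The latter decreases from $\infty$ to $0$.

**Theorem 2 (Closed Forms for the Frequency).**

1. *There is a finite constant $c_\beta$, with $c_1=\log3$, such that for $0<\kappa<\infty$ and $\gamma\ge c_\beta\kappa$,*
$$\omega(\kappa,\gamma)=\begin{cases}0&\text{if }\kappa\le1/B,\\[4pt] \displaystyle\frac1B\int_1^{(B\kappa)^{1/\beta}}\frac{r^{\beta-1}}{\sqrt{r-1}}\,dr&\text{if }\kappa>1/B.\end{cases}$$
*Moreover, $\omega(\kappa,\infty)\to\omega(\infty,\infty)$ as $\kappa\to\infty$.*

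2. *For $0<\gamma<\infty$, let $\chi>1$ solve $Q_{\beta-1}(\chi)=\pi/\sqrt{2\gamma}$. Then*
$$\omega(\infty,\gamma)=\pi\frac{P_{\beta-1}(\chi)}{Q_{\beta-1}(\chi)}.$$
*In particular, $\omega(\infty,\gamma)\sim\sqrt{2\gamma}$ as $\gamma\to0$, with equality for all $\gamma$ when $\beta=1$.*

Appendix B proves the theorem by constructing $U$ explicitly. Since $\omega$ is non-decreasing in each argument, a bounded ratio $\overline Z/Z_0$ requires both $\kappa>1/B$ and $\gamma>0$. Conversely, $\kappa>1/B$ and $\gamma\ge c_\beta\kappa$ suffice. The number of moments and the number of digits needed are thus both of order $\log(1/p)$. The critical value $1/B$ is $1/2$ for exponential tails and $3/4$ for normal tails, and no fixed order of monotonicity lowers it.

## 4. Numerical Example

We first compare the limits with exact values. Take $\bar F_0(x)=e^{-x}$, $D=k=0$, $\delta=0$ and $m=19$. Let $x_1<\dots<x_{10}$ and $w_1,\dots,w_{10}$ be the Gauss–Laguerre nodes and weights. At $q=x_i$, the Chebyshev–Markov–Stieltjes theory gives $\overline Z=\sum_{j\ge i}w_j$ and $\underline Z=\sum_{j>i}w_j$. Table 1 compares these values with $\Phi_0^\pm(\sqrt{2m/q-1})$. They agree within ten percent.

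*Table 1. Exact and asymptotic ratios for the exponential tail with $m=19$.*

| $q$ | $p$ | $\underline Z/p$ | $\Phi_0^-$ | $\overline Z/p$ | $\Phi_0^+$ |
|---|---|---|---|---|---|
| 5.55 | $3.9\times10^{-3}$ | 0.202 | 0.209 | 2.65 | 2.81 |
| 8.33 | $2.4\times10^{-4}$ | 0.119 | 0.124 | 3.24 | 3.45 |
| 11.84 | $7.2\times10^{-6}$ | 0.059 | 0.063 | 3.99 | 4.29 |
| 16.28 | $8.5\times10^{-8}$ | 0.022 | 0.024 | 5.01 | 5.46 |

Table 2 shows the effect of $D$. The frequency $\omega=1$ arises for $(\beta,\kappa,\gamma)=(1,1,\infty)$, $(1,\infty,1/2)$ and $(1/4,\infty,\infty)$. The frequency $\sqrt3$ arises for $(1,2,\infty)$, $(1,\infty,3/2)$ and $(1/3,\infty,\infty)$.

*Table 2. The limiting range $[\Phi_D^-(\omega),\Phi_D^+(\omega)]$.*

| $D$ | $\omega=1$ | $\omega=\sqrt3$ |
|---|---|---|
| 0 | [0.01, 6.29] | [0.10, 3.73] |
| 1 | [0.07, 2.34] | [0.37, 1.51] |
| 2 | [0.23, 1.76] | [0.69, 1.23] |
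| 3 | [0.44, 1.49] | [0.86, 1.11] |
| 5 | [0.73, 1.24] | [0.97, 1.03] |

## 5. Conclusion

We have determined the limiting accuracy of moment bounds for Weibull-type tails at every fixed order of monotonicity. The moments fix a frequency, and monotonicity damps the oscillations above that frequency. When $\kappa$ is finite and $0<\gamma<c_\beta\kappa$, Theorem 1 still applies, but we have no general closed form for (5). Lognormal and Pareto tails lie outside our assumptions, as do orders $D$ that grow with $q$.

# Appendix

## A. Technical Proofs for Section 3.1

We use the following standard facts (Ransford 1995, Hörmander 1994, Saff and Totik 1997).

- **(P1)** If a family of subharmonic functions is locally bounded above, the upper semicontinuous regularization of its supremum is subharmonic. It equals the supremum outside a polar set.
- **(P2)** A sequence from such a family has a subsequence $v_n$ that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic $v$. In the latter case, $\limsup v_n=v$ outside a polar set. Also $\limsup\max_K(v_n-f)\le\max_K(v-f)$ for compact $K$ and continuous $f$.
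- **(P3)** Polar sets have zero length, and a subset of $\mathbb R^+$ of full measure is thin at no point of $\mathbb R^+$. Hence a subharmonic $v$ with $v(x)\le x^\beta$ almost everywhere on $\mathbb R^+$ satisfies this everywhere on $\mathbb R^+$.
- **(P4)** If positive measures $\Lambda_n$ on a fixed compact set converge weakly to $\Lambda$, and $z_n\to z$, then $\limsup\int\log|z_n-\zeta|\,d\Lambda_n\le\int\log|z-\zeta|\,d\Lambda$.

Let $G(z)=\log|2z-1+2\sqrt{z(z-1)}|\ge0$ be the Green function of the complement of $[0,1]$ with pole at infinity. Theorem 2 is used after Lemma 1. Its proof relies on no other result of this appendix.

**Lemma 1.** *Let $\kappa,\gamma\in(0,\infty]$, not both infinite.*

1. *$\mathcal S(\kappa,\gamma)$ has a largest element $U$, and $U(\bar z)=U(z)\ge0$. If $\kappa<\infty$, its Riesz measure $\Delta U/2\pi$ has compact support and mass at most $\kappa$.*
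2. *There is $b\in(0,\infty]$ such that, for $x>0$, $U(x)=x^\beta$ exactly when $x\le b$. Near each point of $(0,b)$,*
$$U(x+iy)=\operatorname{Re}(x+iy)^\beta+|y|\psi(x,y)\tag{6}$$
*with $\psi$ real-analytic. The Riesz measure there is $\psi(x,0)\,dx/\pi$.*
3. *$\omega=\psi(1,0)/\beta$ if $b>1$, and $\omega=0$ otherwise. The map $\lambda\mapsto\omega(\lambda\kappa,\lambda\gamma)$ is continuous on $(0,\infty)$.*

*Proof of Lemma 1:*

*Item 1.* The class contains $0$ and is invariant under conjugation. It is locally bounded above: by (4) if $\gamma<\infty$, and by the maximum principle, which gives $v\le1+\kappa G$, if $\kappa<\infty$. By (P1) and (P3), its regularized supremum $U$ belongs to the class.

Poisson modification on small discs shows that $U$ is harmonic near any point at which neither of the first two constraints in (4) is tight. If $\kappa<\infty$, this includes all large $z$, and the third constraint bounds the mass.

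*Item 2.* Rescaling (4) gives

$$x^{-\beta}U_{\kappa,\gamma}(xz)=U_{x^{-\beta}\kappa,\,x^{-\beta}\gamma}(z),\tag{7}$$

and the right side is non-increasing in $x>0$. Taking $z=1$ shows that $\{x>0:U(x)=x^\beta\}$ is an initial interval. It is relatively closed by upper semicontinuity. It is non-empty because $x^\beta(1+\beta\log|z/x|)$ belongs to the class when $\beta x^\beta\le\kappa$.

Near a point of $(0,\infty)$ the second constraint is slack. So $U$ is there a harmonic function plus the logarithmic potential of a measure on $\mathbb R$. Such a potential increases with $|y|$. Together with upper semicontinuity, this makes $U$ continuous at each point of $(0,b)$. Schwarz reflection applied to $U-\operatorname{Re}z^\beta$ gives (6).

*Item 3.* By (7), $\omega(x^{-\beta}\kappa,x^{-\beta}\gamma)$ is non-increasing in $x$. It equals $x^{1-\beta}\psi(x,0)/\beta$ for $x<b$ and vanishes for $x>b$. It remains to show, for $b<\infty$, that the finite limit $\psi(b-,0)$ is zero.

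Near $b$, the Riesz measure is carried by real $x\le b$, and it has no atom at $b$ because $U(b)$ is finite. Its density is bounded, so $U$ is continuous at $b$. If $\psi(b-,0)>0$, then for small $\epsilon$,

$$U'(x)=O(1)+\frac1\pi\int_{b-\epsilon}^b\frac{\psi(s,0)}{x-s}\,ds\to\infty\qquad\text{as }x\downarrow b.$$

This contradicts $U(b)=b^\beta$ and $U(x)\le x^\beta$. ∎

The proof of Theorem 1 uses three propositions. The first solves the limiting extremal problem. Put $d=D+k$, and for $\xi>0$ and $0<r<1$ define

$$\mathcal Af(x)=\int g_d(t)f(x+t)\,dt,\qquad K_{r,\xi}(t)=\operatorname{Re}\frac{1+re^{i\xi t}}{1-re^{i\xi t}},\qquad S_\xi(t)=\frac{\sin^2(\xi t/2)}{\prod_{j=-2}^2(t-2\pi j/\xi)^2}.$$

Up to reflection, $\mathcal AK_{r,\xi}$ is a Poisson mean of the periodic function in (3) with frequency $\xi$. It is therefore non-constant, has mean one, and takes values in $[\Phi_d^-(\xi),\Phi_d^+(\xi)]$. Its extremes tend to these endpoints as $r\uparrow1$.

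The function $S_\xi$ is even, and is a positive multiple of $\big(\int_{-\xi/2}^{\xi/2}\cos^4(\pi x/\xi)e^{itx}dx\big)^2$. Hence $S_\xi(0)>0$, and its Fourier transform is positive on $(-\xi,\xi)$.

**Proposition 1.** *Let $\sigma$ be a positive measure on $\mathbb R$ with $S_\xi*\sigma\equiv\int S_\xi$. Then $\int_{(0,\infty)}g_d\,d\sigma$ and $\int_{[0,\infty)}g_d\,d\sigma$ both lie in $[\Phi_d^-(\xi),\Phi_d^+(\xi)]$.*

*Proof of Proposition 1:* We follow the method of Hörmander (1954).

*Step 1: Reduction to periodic functions.* The hypothesis bounds $\sigma$ uniformly on unit intervals. Let $f=\sigma*\varphi$, where $\varphi$ is a smooth, compactly supported probability density. Then $f$ and its derivatives are bounded. It suffices to prove $\Phi_d^-(\eta)\le\mathcal Af\le\Phi_d^+(\eta)$ for $0<\eta<\xi$. Indeed, we may then let $\eta\uparrow\xi$ and let $\varphi$ concentrate at $0$ from either side.

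Since $S_\xi*(f-1)=0$, Wiener's division lemma gives $\int(f-1)\phi=0$ for every $\phi\in L^1$ whose Fourier transform is supported in $[-\eta,\eta]$. Put $\theta=2\pi/\eta$ and

$$\chi_N(t)=\left(\frac{\sin(\pi t/(N\theta))}{\pi t/(N\theta)}\right)^2,\qquad f_N(t)=\sum_{j\in\mathbb Z}(\chi_Nf)(t+jN\theta).$$

The translates of $\chi_N$ sum to one, so $f_N\to f$ boundedly as $N\to\infty$. The transform of $\chi_N$ vanishes outside $(-\eta/N,\eta/N)$. Taking $\phi=\chi_Ne^{ij\eta t/N}$ with $|j|<N$ shows that $f_N-1$ is orthogonal to the trigonometric polynomials of period $N\theta$ and degree less than $N$. It suffices to bound $\mathcal Af_N$.

*Step 2: Counting zeros.* Suppose $\max\mathcal Af_N>\Phi_d^+(\eta)$. Choose $a$ so that $f^*=af_N+1-a$ satisfies $\max\mathcal Af^*=\max\mathcal AK_{r,\eta}$. Then $0<a\le a_0<1$, with $a_0$ independent of $r$. Let $K$ be a translate of $K_{r,\eta}$ for which the two maxima occur at the same point. The function $\mathcal A(f^*-K)$ has a multiple zero there.

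We have $1-a_0\le f^*\le C$ and $|(f^*)'|\le C$, uniformly in $r$. For $r$ near one, the set $\{1-a_0\le K\le C\}$ consists of $2N$ intervals per period $N\theta$. On these intervals $|K'|$ is at least a constant times $(1-r)^{-1/2}$. Thus $f^*-K$ has at most $2N$ zeros per period, counted with multiplicity.

The operator $(1-\partial_x)^{d+1}\mathcal A$ is the identity. By Rolle's theorem, $1-\partial_x=-e^x\partial_xe^{-x}$ cannot decrease the number of zeros per period of a periodic function. So $\mathcal A(f^*-K)$ also has at most $2N$ zeros with multiplicity.

One of these zeros is multiple, so there are at most $2N-2$ sign changes per period. A trigonometric polynomial of degree less than $N$ with the same sign changes then contradicts orthogonality. The same argument with minima proves the lower bound. ∎

We next rescale (2). By the reduction of Mottet and Lam (2017), the tails of distributions in $\mathcal P^D[0,\infty)$ are the functions

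$$\bar F(x)=\int\frac{(u-x)_+^D}{D!}\,\nu(du),\qquad x\ge0,$$

with $\bar F(0)\le1$. Here $\nu$ is a finite positive measure on $\mathbb R^+$, with no atom at $0$ if $D\ge1$. We have

$$E_F[(X-x)_+^j]=\frac{j!}{(D+j)!}\int(u-x)_+^{D+j}d\nu,\qquad(-1)^{j+1}F_+^{(j)}(0)=\int\frac{u^{D-j}}{(D-j)!}\,d\nu.$$

Let $\mu$ represent $F_0$, so that $\mu(du)=e^{-V(u)}du$ on $(u_0,\infty)$. The constraints become

$$\Big|\int u^j\,d(\nu-\mu)\Big|\le\delta\int u^j\,d\mu\qquad\text{for }D\le j\le D+m\text{ and for }D-j\in\mathcal J.\tag{8}$$

From now on, limits are taken as $q\to\infty$, and $c,C$ are positive constants independent of $q$. Set

$$h=V'(q),\qquad L=qh/\beta,\qquad s=u/q,\qquad t=h(u-q)=\beta L(s-1),\qquad\tilde\nu=he^{V(q)}\nu.$$

We regard functions and measures in any of the coordinates $u,s,t$. A displayed argument of a polynomial always refers to $s$.

The function $V'$ is regularly varying of index $\beta-1$. Standard results (Bingham et al. 1987) give $V(q)\sim L$ and $|\log q|+|\log h|=o(L)$. They also give Potter's bounds $\frac12s^{\beta-\epsilon}\le V(qs)/L\le2s^{\beta+\epsilon}$ for $s\ge1$ and large $q$. With Assumption 1,

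$$\frac{V(qs)-V(q)}L\to s^\beta-1\quad\text{in }C^2_{\rm loc}(0,\infty),\tag{9}$$

and the left side has derivative exactly $\beta$ at $s=1$.

By l'Hôpital's rule, for $j\ge1$,

$$w_j(x):=\int\frac{(u-x)_+^{j-1}}{(j-1)!}\,d\mu\sim\frac{e^{-V(x)}}{V'(x)^j}\qquad\text{as }x\to\infty.$$

Consequently $\log(1/p)\sim L$, and

$$\frac{E_F[(X-q)_+^k]}{Z_0}=(1+o(1))\int\frac{t_+^d}{d!}\,d\tilde\nu.\tag{10}$$

Put $\tilde\mu_0=\tilde\mu$ and $\tilde\mu_j=h^je^{V(q)}w_j(u)\,dt$ on $u\ge0$. For $|s-1|\le1/2$, each has $t$-density at most $Ce^{V(q)-V(u)}$. Each also satisfies $L^{-1}\log\tilde\mu_j\{s\ge x\}\to1-x^\beta$ for $x\ge0$.

We will use the following Laplace estimate. Suppose $0\le f_q(s)\le(2+s)^{CL}$ and $\limsup L^{-1}\log f_q(s_q)\le f(s)$ whenever $s_q\to s$. Then, for closed $\mathcal E\subset\mathbb R^+$,

$$\limsup\frac1L\log\int_{s\in\mathcal E}f_q\,d\tilde\mu_j\le1+\sup_{s\in\mathcal E}\big(f(s)-s^\beta\big).\tag{11}$$

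To see this, cover a bounded part of $\mathcal E$ by short intervals and apply Potter's bound to the rest.

The second proposition constructs polynomials that detect frequencies below $\omega=\omega(\kappa,\gamma)$.

**Proposition 2.** *Suppose $\omega>0$. There are finite $\xi>0$ arbitrarily close to $\omega$ (arbitrarily large if $\omega=\infty$) with the following property. For each $t_0\in\mathbb R$ there are polynomials $T=T_q$, non-negative on $\mathbb R^+$ and divisible by $u^D$, such that:*

1. *$\lim(\deg T)/L<\kappa$.*
2. *$T\to e^tS_\xi(t-t_0)$ locally uniformly in $t$.*
3. *$Te^{V(q)-V(u)}\le C(1+|t|)^{2\pi-10}$ for real $s$ with $|s-1|\le c$.*
4. *$|T(s)|\le(2+|s|)^{CL}$ on $\mathbb C$, and $\limsup L^{-1}\log|T(s_q)|\le v_*(s)-1$ whenever $s_q\to s\in\mathbb C$. Here $v_*$ is a fixed function satisfying*
$$\sup_{z\in\mathbb C}\big(v_*(z)-|z|^\beta\big)<\gamma,\qquad\sup_{x\ge0,\ |x-1|\ge\epsilon}\big(v_*(x)-x^\beta\big)<0\quad\text{for all }\epsilon>0.\tag{12}$$

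*Proof of Proposition 2:*

*Step 1: A potential with strict inequalities.* If $\kappa=\gamma=\infty$, take $\kappa'$ large and finite and $\gamma'=\infty$. Otherwise take $(\kappa',\gamma')=\lambda(\kappa,\gamma)$ with $\lambda<1$ near one. By Theorem 2 and Lemma 1, $\omega'=\omega(\kappa',\gamma')$ is positive and approximates $\omega$.

Let $U$ be the largest element of $\mathcal S(\kappa',\gamma')$. Put $\ell(z)=1+\beta\log|z|$, so that $\ell(z)\le|z|^\beta$ with equality only for $|z|=1$. Fix a small $\varepsilon>0$ and set $\xi=(1-\varepsilon)\omega'$.

If $\kappa'<\infty$, let $v=(1-\varepsilon)U$. If $\kappa'=\infty$, then $\gamma'<\infty$, and we truncate as follows. For large $R$, the function $\ell_R(z)=(1-\varepsilon/2)R^\beta\ell(z/R)$ exceeds $(1-\varepsilon)U$ on $|z|=R$. Let $v=\max\{(1-\varepsilon)U,\ell_R\}$ inside this circle and $v=\ell_R$ outside it. Then $v$ is subharmonic. Wherever $v=\ell_R$ we have $|z|\ge Re^{-1/\beta}$, and hence $v+\varepsilon\ell\le(1-\varepsilon/4)|z|^\beta$ for large $R$.

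In both cases $v_*=v+\varepsilon\ell$ satisfies (12), has $v_*(1)=1$, and has Riesz mass less than $\kappa$. We can write

$$v(z)=\text{const}+\int\log|z-\zeta|\,\Lambda(d\zeta),$$

where $\Lambda$ is compactly supported and invariant under conjugation. On some disc $|z-1|\le2r<1$, the measure $\Lambda$ lies on $\mathbb R$ and has a smooth positive density, equal to $\beta\xi/\pi$ at $1$. Let $\Lambda_1$ be this part, and let $\Lambda_2=\Lambda-\Lambda_1$.

*Step 2: Discretization.* Put $s_0=1+t_0/(\beta L)$. Let $A_1(s)$ be the monic polynomial whose zeros are the points $x\in[1-2r,1+2r]$ with $\frac L2\int_{s_0}^xd\Lambda_1\in\mathbb Z$. In the coordinate $t$, these zeros converge locally to $t_0+(2\pi/\xi)\mathbb Z$.

Choose a real monic polynomial $A_2(s)$ with zeros in $\operatorname{supp}\Lambda_2$, such that $2/L$ times its zero-counting measure tends weakly to $\Lambda_2$. In the upper half of the disc $|s-1|\le r$, write

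$$Y:=s^nA_1^2A_2^2=e^{W+2E},$$

where

$$W=n\log s+2\log A_2+L\int\log(s-x)\,\Lambda_1(dx),\qquad E=\log A_1-\frac L2\int\log(s-x)\,\Lambda_1(dx).$$

The function $W$ is smooth up to the real axis. Choose the integer $n$ so that $|\operatorname{Re}W'(1)-\beta L|\le1$. Then $n/L\to\varepsilon\beta$, and $W'/L\to(\partial_x-i\partial_y)v_*$ in $C^1$ on the closed half-disc. In particular, $dW/dt\to1-i\xi$ for bounded $t$.

*Step 3: The discretization error.* Regard $E$ as a function of $t$ in the whole upper half-plane. Let $\varrho$ be a distribution function, in the coordinate $t$, of the zero-counting measure of $A_1$ minus $\frac L2\Lambda_1$. Its additive constant can be chosen so that $|\varrho|\le1/2$. It then converges almost everywhere to the periodic sawtooth of the limiting lattice. Integration by parts and dominated convergence give

$$E'(t)=-\int\frac{\varrho(x)\,dx}{(t-x)^2}\to\frac\xi2\Big(\cot\frac{\xi(t-t_0)}2+i\Big),\qquad|E'(t)|\le\frac\pi{2\operatorname{Im}t}.$$

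For real $t$, integrate from $i$ up to height $1+|t|$, across, and down to $t+i$. This gives

$$|E(t+i)-E(i)|\le\pi\log(1+|t|)+\pi/2.\tag{13}$$

Integration by parts also gives $\operatorname{Re}E=O(1)$ at $s=1+i$. The bound on $E'$ then yields $\operatorname{Re}E(i)=O(\log L)$.

*Step 4: Verification.* Let $M$ be the value of $|Y|$ at $t=i$. For $\operatorname{Im}t>0$, the logarithmic $t$-derivative of $Y$ tends to $1+\xi\cot(\xi(t-t_0)/2)$. Moreover, $|A_1|$ increases with $|\operatorname{Im}t|$, and $s^nA_2^2$ has bounded logarithmic $t$-derivative on $|s-1|\le r$. So $Y/M$ is locally bounded in the $t$-plane. Since it is non-negative for real $t$ with $s\ge0$, Montel's theorem shows that it converges locally uniformly to a positive multiple of $e^t\sin^2(\xi(t-t_0)/2)$.

Let $\Pi$ be the monic polynomial in $t$ whose zeros are the five consecutive zeros of $A_1$ centered at $t_0$. Define $T$ as a fixed positive multiple of $Y/(M\Pi^2)$, normalized so that Item 2 holds. Item 1 holds because $(\deg T)/L$ tends to the Riesz mass of $v_*$. By Step 3, $L^{-1}\log M\to\int\log|1-\zeta|\,d\Lambda$. The zeros of $T$ lie in a fixed compact set, so (P4) gives Item 4.

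For real $|s-1|\le r/2$, compare the points $t$ and $t+i$, and use (13) and $W'=O(L)$. We obtain

$$Y/M\le C(1+|t|)^{2\pi}\exp\big(\operatorname{Re}W(s)-\operatorname{Re}W(1)\big).$$

The function $\operatorname{Re}W(s)-V(qs)$ has derivative in $[-1,1]$ at $s=1$. By (9), its second derivative divided by $L$ converges uniformly to $\varepsilon(\ell(s)-s^\beta)''$, which equals $-\varepsilon\beta^2$ at $1$. It is therefore concave on a fixed neighborhood of $1$, where it exceeds its value at $1$ by at most one. This proves Item 3 for large $|t|$, and Item 2 covers bounded $t$. ∎

The third proposition limits the growth of all polynomials available to the constraints. For real $T=\sum_jc_ju^j$ of degree at most $m+D$, define

$$\|T\|=\int|T|\,d\tilde\mu+\delta\sum_j|c_j|\int u^j\,d\tilde\mu.$$

When $\kappa=\gamma=\infty$ and $\beta<1/2$, set $U(z)=\operatorname{Re}(-z)^\beta/\cos\pi\beta$. This function also satisfies (6), with $\psi(1,0)=\beta\omega$.

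**Proposition 3.** *Suppose that Lemma 1 applies with $b>1$, or that $\kappa=\gamma=\infty$ and $\beta<1/2$. Then*

$$L^{-1}\log|T(s)|\le U(s)-1+o(1),$$

*uniformly over $\|T\|\le1$ and $s$ in a fixed complex neighborhood of $1$.*

*Proof of Proposition 3:*

*Case 1: $\kappa$ or $\gamma$ is finite.* Take any sequence with $\|T\|\le1$, and put $v_q=1+L^{-1}\log|T|$.

If $\gamma<\infty$, then $\max_{|z|\le x}|T(z)|\,\tilde\mu\{s\ge x\}\le1/\delta$. Hence $\limsup\max_{|z|\le x}v_q\le x^\beta+\gamma$.

If $\kappa<\infty$, we use $\int_1^2|T(s)|\,ds\le e^{CL}$ and Nikolskii's inequality $\max_{[1,2]}|T|\le C(1+\deg T)^2\int_1^2|T|$. The maximum principle then gives $v_q(z)\le C+(\kappa+o(1))G(z-1)$.

So (P2) applies, and every subharmonic limit $v$ satisfies the last two conditions of (4). Pass to a subsequence along which $\sum e^{-\epsilon L}<\infty$ for every $\epsilon>0$. The bound $\int|T|\,d\tilde\mu\le1$, Markov's inequality and the Borel–Cantelli lemma give $\limsup v_q(s)\le s^\beta$ for almost every $s>0$. By (P2) and (P3), $v\in\mathcal S(\kappa,\gamma)$, so $v\le U$. Since $U$ is continuous near $1$, the last assertion of (P2) gives the uniform bound.

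*Case 2: $\kappa=\gamma=\infty$.* For non-real $z$ with $|z-1|\le1/2$, harmonic measure on $\mathbb C\setminus\mathbb R^+$ has density

$$k_z(x)=\frac{|\operatorname{Im}\sqrt z|\,(x+|z|)}{\pi\sqrt x\,|x-z|^2}.$$

It satisfies $\|k_z\|_{3/2}\le C/|\operatorname{Im}z|$ and $k_z(x)\le Cx^{-3/2}$ for $x\ge2$. Also $\int x^\beta k_z(x)\,dx=U(z)$.

The function $f(x)=|T(x+u_0/q)|e^{V(q)-V(u_0+qx)}$ has integral at most one over $\mathbb R^+$ for large $q$. The inequalities of Jensen and Hölder give

$$\int k_z\log f\le3\log\int k_zf^{1/3}\le3\log\|k_z\|_{3/2}.$$

The logarithm of the modulus of a polynomial is bounded by its Poisson integral. Therefore

$$\log|T(z+u_0/q)|\le\int\big(V(u_0+qx)-V(q)\big)k_z(x)\,dx+3\log\frac C{|\operatorname{Im}z|}.$$

By Potter's bound with $\beta+\epsilon<1/2$, the integral equals $L(U(z)-1+o(1))$ uniformly. The sub-mean inequality on discs of radius $1/L$ replaces the last term by $O(\log L)$. Continuity of $U$ completes the proof. ∎

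*Proof of Theorem 1:*

*Step 1: Feasible solutions stay within the limits.* There is nothing to prove if $\omega=0$. Otherwise, let $\nu=\nu_q$ be feasible, and take $\xi$, $t_0$ and $T$ from Proposition 2. Let $T^{(-j)}$ be the $j$-fold antiderivative of $T$ with respect to $t$, starting from $u=0$.

Let $T_1$ be any of $T$, $(1+t^2)T$ and $T^{(-d-2)}$. For large $q$, it involves only powers $u^j$ with $D\le j\le m$. Cauchy's coefficient estimate and (8) give

$$\Big|\int T_1\,d(\tilde\nu-\tilde\mu)\Big|\le\delta(1+\deg T_1)\int\max_{|z|=s}|T_1(z)|\,d\tilde\mu\to0.\tag{14}$$

The convergence follows from (11) and the first inequality in (12). Here we use that the maximum of $|T_1|$ exceeds that of $|T|$ by at most a factor polynomial in $L$ and $s$.

By (11) and the second inequality in (12), the region $|s-1|\ge c$ contributes $o(1)$ to $\int(1+t^2)T\,d\tilde\mu_j$. On $|s-1|\le c$, Item 3 of Proposition 2 supplies an integrable bound, since $2\pi-8<-1$. Fubini's theorem gives $\int T^{(-d-2)}d\tilde\mu=\int T\,d\tilde\mu_{d+2}$. Combining these facts with (14), we obtain

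$$\int T\,d\tilde\nu\to\int S_\xi,\qquad\int(1+t^2)T\,d\tilde\nu\le C,\qquad\int T^{(-d-2)}\,d\tilde\nu\le C.\tag{15}$$

Since $t_0$ is arbitrary and $S_\xi(0)>0$, the measures $\tilde\nu$ are locally bounded in $t$. Any subsequence has a further subsequence along which they converge vaguely, say to $e^{-t}\sigma(dt)$. The second relation in (15) makes $T\tilde\nu$ tight. The first then gives $S_\xi*\sigma\equiv\int S_\xi$.

For $t_0=0$, we have $T^{(-d-2)}\ge ct^{d+1}$ on $t\ge2$. The third relation therefore makes $t_+^d$ uniformly integrable. So every limit point of (10) along this subsequence lies between $\int_{(0,\infty)}g_d\,d\sigma$ and $\int_{[0,\infty)}g_d\,d\sigma$. Applying Proposition 1 and letting $\xi\to\omega$ gives

$$\limsup\overline Z/Z_0\le\Phi_d^+(\omega),\qquad\liminf\underline Z/Z_0\ge\Phi_d^-(\omega).$$

*Step 2: An oscillation that the moments barely detect.* If $\omega=\infty$, the reverse inequalities hold because $F_0$ is feasible. Otherwise, fix $\xi>\omega$.

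Increasing $m$ or decreasing $\delta$ shrinks the feasible set. We may therefore enlarge $(\kappa,\gamma)$ as long as the frequency stays below $\xi$. If $\kappa=0$, replace the pair by $(1/B,\infty)$. If $\gamma=0<\kappa$, replace it by $(\infty,\gamma')$ with $\gamma'$ small. If now $b\le1$, multiply the pair by a factor slightly larger than $b^{-\beta}$. By Theorem 2 and Lemma 1, these changes keep $\omega<\xi$ and make Proposition 3 applicable.

Fix $\xi_1\in(\omega,\xi)$. By (6) and (9), there is $C_1>0$ such that, for small $|x+iy|$ with $y\ge0$ and for large $q$,

$$U(1+x+iy)-1\le\beta x+\beta\xi_1y+C_1(x^2+y^2),\qquad V(q+qx)-V(q)\le L(\beta x+C_1x^2).\tag{16}$$

Choose $c>0$ so that (16) holds for $|x+iy|\le c$, Proposition 3 applies on $|s-1|\le c$, and $4C_1c\le\beta(\xi-\xi_1)$. For fixed $0<r<1$ and $t_0$, set

$$\Psi=e^{-t-2C_1L(s-1)^2}\,\frac{2re^{i\xi(t-t_0)}}{1-re^{i\xi(t-t_0)}}.$$

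This function is analytic for $\operatorname{Im}s\ge0$. Let $\|T\|\le1$. On the upper semicircle $s=1+x+iy$, $x^2+y^2=c^2$, Proposition 3 and (16) give

$$L^{-1}\log|T\Psi|\le-C_1c^2+4C_1y^2-\beta(\xi-\xi_1)y+o(1)\le-C_1c^2+o(1).$$

By Cauchy's theorem, the linear functional $T\mapsto\int_{|s-1|\le c}T\operatorname{Re}\Psi\,dt$ has norm $\epsilon_q\to0$.

*Step 3: Correction to a feasible solution.* The map $T\mapsto\big(T,(\delta c_j\int u^jd\tilde\mu)_j\big)$ is an isometry into $L^1(\tilde\mu)\oplus_1\ell^1$. By the Hahn–Banach theorem, there are a function $\zeta$ and numbers $e_j$, all bounded in absolute value by $\epsilon_q$, such that

$$\int_{|s-1|\le c}u^j\operatorname{Re}\Psi\,dt=\int u^j\zeta\,d\tilde\mu+\delta e_j\int u^j\,d\tilde\mu\qquad\text{for }0\le j\le m+D.$$

Define

$$\tilde\nu=\frac{(1-\zeta)\tilde\mu+I(|s-1|\le c)\operatorname{Re}\Psi\,dt}{1+\delta e_D}.$$

By the second inequality in (16), uniformly in $t$,

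$$\frac{d\tilde\nu}{d\tilde\mu}=1+a_q(t)\big(K_{r,\xi}(t-t_0)-1\big)+o(1),$$

where $0\le a_q\le1$ and $a_q\to1$ pointwise. This density is bounded, and it is positive for large $q$.

The $j$th moment of $\nu$ is $(1+\delta e_j)/(1+\delta e_D)$ times that of $\mu$. Hence (8) holds once $\epsilon_q\le1/3$, and the total tail mass equals $\bar F_0(0)$. So $\nu$ defines a feasible distribution for any $\mathcal J$.

By (10) for $F_0$ and Scheffé's lemma, $t_+^d\tilde\mu/d!$ tends to $g_d(t)\,dt$ in total variation. The ratio (10) for $\nu$ therefore tends to $\mathcal AK_{r,\xi}(-t_0)$. Optimize over $t_0$, let $r\uparrow1$, and let $\xi$ decrease to the original $\omega$. This gives

$$\liminf\overline Z/Z_0\ge\Phi_d^+(\omega),\qquad\limsup\underline Z/Z_0\le\Phi_d^-(\omega).\qquad∎$$

## B. Technical Proofs for Section 3.2

*Proof of Theorem 2:*

*Item 1.* We use the classical representation of the Ullman equilibrium measure as a mixture of arcsine laws (see Saff and Totik 1997, Buyarov and Rakhmanov 1999). Put $b=(B\kappa)^{1/\beta}$ and

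$$U_1(z)=\frac1B\int_0^bG(z/r)\,d(r^\beta).$$

This function is subharmonic, is harmonic off $[0,b]$, and equals $\kappa\log|z|+O(1)$ at infinity. Integration by parts gives

$$\int_0^xG(x/r)\,d(r^\beta)=x^\beta\int_0^1\frac{r^{\beta-1}}{\sqrt{1-r}}\,dr=Bx^\beta.$$

Thus $U_1(x)=x^\beta$ on $[0,b]$ and $U_1(x)<x^\beta$ for $x>b$. The maximum principle off $[0,b]$ shows that $U_1$ is the largest element of $\mathcal S(\kappa,\infty)$.

The Riesz measure of $G(z/r)$ has density $1/(\pi\sqrt{x(r-x)})$ on $(0,r)$. Lemma 1 now gives the formula for $\gamma=\infty$. As $\kappa\to\infty$, it diverges if $\beta\ge1/2$. Otherwise it tends to

$$\frac{\Gamma(\frac12-\beta)\Gamma(\frac12+\beta)}{\Gamma(1-\beta)\Gamma(\beta)}=\tan\pi\beta.$$

By scaling, $\max_z(U_1(z)-|z|^\beta)=c_\beta\kappa$ for a finite constant $c_\beta$. So $U_1$ remains the largest element when $\gamma\ge c_\beta\kappa$. The maximum occurs on the negative axis, because the Riesz measure lies on $\mathbb R^+$. For $\beta=1$,

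$$U_1(-x)-x=\sqrt{x(x+b)}-2x+\kappa G(-x/b).$$

Its derivative is $\sqrt{1+b/x}-2$. The maximum is at $x=b/3$ and equals $\kappa\log3$.

*Item 2.* We construct the free boundary by a hypergeometric conformal map, as is done for self-similar Hele-Shaw flows (Ben Amar 1991). The facts about special functions are in Olver et al. (2010, Chapters 14 and 15). For $0<\rho<1$,

$$Q_{\beta-1}\Big(\frac{\rho+\rho^{-1}}2\Big)=\rho^\beta J(\rho^2),\qquad J(\zeta)=\int_0^1\frac{r^{\beta-1}\,dr}{\sqrt{(1-r)(1-\zeta r)}}.$$

The function $J$ is analytic with positive real part off $[1,\infty)$. As $\zeta\to1$ in the closed unit disc, $J(\zeta)=-\log(1-\zeta)+O(1)$ and $J'(\zeta)=O(1/|1-\zeta|)$. Define

$$\phi(\zeta)=\zeta\,\big(\sqrt2\,J(\zeta)/\pi\big)^{2/\beta}.$$

For $0<\vartheta<\pi$, the boundary values of the Legendre function are

$$y(\vartheta):=e^{i\beta\vartheta}J(e^{2i\vartheta})=\mathsf Q_{\beta-1}(\cos\vartheta)+\frac{i\pi}2\mathsf P_{\beta-1}(\cos\vartheta),$$

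where $\mathsf P$ and $\mathsf Q$ are the Ferrers functions. Their Wronskian gives $\operatorname{Im}(\bar yy')=\pi/(2\sin\vartheta)$. Write $\phi(e^{2i\vartheta})=Re^{i\alpha}$. Then $R^\beta=2|y|^2/\pi^2$ and $\beta\alpha=2\arg y$, so

$$\beta R^\beta\,d\alpha=\frac{2\,d\vartheta}{\pi\sin\vartheta}.\tag{17}$$

In particular, $\alpha$ increases from $0$ to $2\pi$, and $\operatorname{Re}(\zeta\phi'/\phi)>0$ on the unit circle except at $1$. Since $\zeta\phi'/\phi=o(1/|1-\zeta|)$, the Phragmén–Lindelöf principle extends this inequality to the disc. So $\phi$ maps the disc conformally onto a starlike domain $\Omega$, and maps $[0,1)$ onto $\mathbb R^+$.

Define

$$H(\phi(\rho^2))=\frac2\pi\Big|\arg\frac{1+\rho}{1-\rho}\Big|\quad(|\rho|<1),\qquad H^*(\phi(\rho^2))=\frac2\pi\log\frac{1+\rho}{1-\rho}\quad(0\le\rho<1),$$

and put $H=1$ outside $\Omega$. Then $H$ is continuous, takes values in $[0,1]$, vanishes on $\mathbb R^+$, and is harmonic in $\Omega\setminus\mathbb R^+$. Its conjugate on $\partial\Omega$ is $\frac2\pi\log\cot(\vartheta/2)$, up to sign. The Cauchy–Riemann equations and (17) give

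$$\Delta H=2\,dH^*\big|_{\mathbb R^+}-\beta R^\beta\,d\alpha\big|_{\partial\Omega}.$$

Now set

$$U_2(z)=|z|^\beta+\int_0^\gamma H(\tau^{-1/\beta}z)\,d\tau,\qquad\Omega_\gamma=\gamma^{1/\beta}\Omega.$$

The dilated boundaries sweep out $\Omega_\gamma\setminus\mathbb R^+$. With $r^\beta=\tau R^\beta$, their measures integrate to

$$\beta R^\beta\,d\alpha\,d\tau=\beta^2r^{\beta-1}\,dr\,d\alpha.$$

This cancels $\Delta|z|^\beta$ on $\Omega_\gamma$. Hence $U_2$ is subharmonic on $\mathbb C$ and harmonic in $\Omega_\gamma\setminus\mathbb R^+$.

We have $|z|^\beta\le U_2\le|z|^\beta+\gamma$. The first inequality is an equality on $\mathbb R^+$, and the second is an equality outside $\Omega_\gamma$. For $v\in\mathcal S(\infty,\gamma)$, the difference $v-U_2$ is thus at most $\gamma$ everywhere, and at most $0$ outside $\Omega_\gamma\setminus\mathbb R^+$. The maximum principle for functions bounded above gives $v\le U_2$. So $U_2$ is the largest element.

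The part of $\Delta U_2$ on $\mathbb R^+$ has density

$$2\int_0^\gamma\tau^{-1/\beta}(H^*)'(\tau^{-1/\beta}x)\,d\tau=2\beta x^{\beta-1}\int_{x\gamma^{-1/\beta}}^\infty s^{-\beta}\,dH^*(s).$$

By Lemma 1, this equals $2\beta\omega$ at $x=1$. Substitute $s=\phi(\rho^2)$ and $\eta=(\rho+\rho^{-1})/2$. Then $s^\beta=2Q_{\beta-1}(\eta)^2/\pi^2$ and $H^*(s)=\frac2\pi\operatorname{arccoth}\eta$. Therefore

$$\omega(\infty,\gamma)=\pi\int_1^\chi\frac{d\eta}{(\eta^2-1)Q_{\beta-1}(\eta)^2}=\pi\frac{P_{\beta-1}(\chi)}{Q_{\beta-1}(\chi)},$$

by the Wronskian identity $P_{\beta-1}'Q_{\beta-1}-P_{\beta-1}Q_{\beta-1}'=1/(\eta^2-1)$. The last expression equals $\sqrt{2\gamma}\,P_{\beta-1}(\chi)$. The remaining claims follow because $\chi\to1$ as $\gamma\to0$, $P_{\beta-1}(1)=1$, and $P_0\equiv1$. ∎
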